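# Detecting a Curved Edge in a Faintly Textured Strip Is as Hard as Exhaustive Search, Assuming SETH

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Trouvé, Amit and Nadler detect a faint smooth edge in an $n\times n$ image by scanning polynomial curves in a strip of $n^\kappa$ columns. Their method is sublinear for $\kappa<5/8$. For $\kappa>1/2$ the curves outnumber the pixels of the strip, so a detector that avoids the scan might be much faster. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we prove that no algorithm working on the strip beats the number of curves by a polynomial factor, provided it must tolerate a faint adversarial texture in addition to Gaussian noise. The texture has vanishing amplitude. It changes each polynomial edge response, on the strip and on its centered sub-strips, by an arbitrarily small fraction of the detection threshold. The exponent of our bound is attained, and in this model the limit of sublinear detection is $\kappa=2/3$. The case of purely Gaussian noise remains open.

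**Keywords** Curved edge detection · Sublinear algorithms · Conditional lower bounds

## 1 Introduction

A faint edge becomes visible when pixel differences are summed along it. Since its position is unknown, detectors form such sums along many candidate curves [12, 17, 20]. Fainter edges need longer sums, and hence more candidates. This paper asks whether one must pay for every candidate.

Wang, Trouvé, Amit and Nadler [20] study this trade-off for smooth edges. A strip of $n^\kappa$ columns reveals edges whose signal-to-noise ratio (SNR) is of order $n^{-\kappa/2}\sqrt{\ln n}$. It has $n^{1+\kappa}$ pixels and about $n^{\gamma(\kappa)}$ polynomial candidates, where

$$\gamma(\kappa)=\sum_{k\ge0}\big(1-k(1-\kappa)\big)_+=\begin{cases}1+\kappa,&\kappa\le 1/2,\\ 3\kappa,&1/2\le\kappa\le 2/3,\\ 6\kappa-2,&2/3\le\kappa\le3/4,\quad\text{and so on.}\end{cases}\tag{1}$$

For $\kappa>1/2$ their algorithm takes $O(n^{4\kappa-1/2})$ operations, which is $o(n^2)$ when $\kappa<5/8$. They conjecture that $O(n^{3\kappa}\log n)$ operations suffice, and they ask for lower bounds. They stop at $\kappa=2/3$, where the candidates are as numerous as the pixels of the whole image.

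Counting candidates, however, only limits algorithms that enumerate them. At $\kappa=2/3$ the input has just $n^{5/3}$ pixels. Arguments that count observed pixels, as in Horev et al. [12], cannot give a bound above this.

We show that the count (1) is a barrier for all algorithms, under two assumptions. The first is randomized SETH. The second is that the detector must still work when the strip contains an unknown texture that is negligible for the scan: its amplitude tends to zero, and it moves each polynomial edge response by an arbitrarily small fraction of the threshold. Under these assumptions, detection in the strip takes time $n^{\gamma(\kappa)-o(1)}$, even if the edge exceeds the threshold by an arbitrarily large constant factor (Theorem 1). Standard Fourier methods attain this exponent (Theorem 2). Thus, in this model, $5/8$ can be improved to $2/3$ and no further.

The proof has two parts. In Sect. 4 we encode a Boolean formula as lists of points on a constant number of vertical lines. Either some polynomial passes through all the lists, or every polynomial misses nearly all of them. In Sect. 5 we replace each point by a faint parabolic arc with a random sign. The arcs of a solution jointly imitate one step edge, and the other arcs nearly cancel.

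The closest hardness results concern point sets. Finding collinear points is classically 3SUM-hard [11]. After the refutation of the 3SUM hypothesis [4], Fischer [10] based the hardness of finding a line through points on $k$ parallel lines on a hypothesis about arithmetic progressions; see also [9]. We claim no priority for the case of lines. Chin et al. [7] prove hardness of consensus maximization when the dimension of the model grows. We need a tight exponent at a fixed degree, an arbitrarily large gap, and an input that is a faint image. We know of no earlier lower bound for strip-based edge detection that exceeds the size of the strip and applies to unrestricted algorithms.

Several of our tools are borrowed. Enumerating short algebraic certificates to create a gap is the distributed PCP method of Abboud, Rubinstein and Williams [3]; see also [1, 15]. Reading several values of a polynomial from its restriction to one curve is a classical PCP technique [5]. Packing data into digits without carries is common in Subset Sum reductions such as [2]. Section 5 uses the Moreau envelope [16] and Abel's integral equation.

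Section 2 defines the problem, Sect. 3 states the main results, and Sect. 6 discusses their limits. The proofs are in the appendices.

## 2 Problem Setup

Fix integers $r\ge2$ and $\omega\ge2$, positive rationals $b_1,\dots,b_{r+1}$, and a rational

$$\kappa\in\Big(\frac12,\frac r{r+1}\Big).$$

The strip has $n$ rows and $L=\lfloor n^\kappa\rfloor$ columns. We shift the horizontal coordinate so that these columns are $x=1,\dots,L$. The horizontal extent of the image then lies in $[-n,n]$. The noise variance is 1.

**Notations** We write $\gamma_k=1-k(1-\kappa)$ and $\gamma=\gamma(\kappa)$, and let $d$ be the largest $k$ with $\gamma_k>0$. Our assumptions give $2\le d\le r$, $\gamma>1+\kappa$ and $L^{r+1}=o(n^r)$. The fractional part of $y$ is $\{y\}$. The expression $t_+^{-1/2}$ is zero for $t\le0$.

**Edges** Following [20], a function $g$ on the horizontal extent of the image is *regular* if
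$$|g^{(k)}|\le k!\,b_k\,n^{1-k},\qquad k=1,\dots,r+1.$$
To avoid boundary effects we also require $\omega+1\le g\le n-\omega-1$. The step edge along $g$ is the image $E_g(x,y)=1_{y>g(x)}$.

**Candidate curves** Fix any $\beta\ge\max_k b_k$. Let $\mathcal P$ be the set of all real polynomials $h(x)=\sum_{k=0}^r h_kx^k$ with $|h_k|\le\beta n^{1-k}$ for $k\ge1$. For large $\beta$ it contains the polynomial search spaces of [20].

**Edge responses** The vertical mask is
$$Mf(y)=\sum_{k=1}^{\omega}\big(f(y+k)-f(y+k-\omega)\big).$$
On an image it acts column by column, and its output is zero wherever it does not fit in the image. With $\Lambda(t)=(\omega-|t|)_+$, we have $ME_g(x,y)=\Lambda(y-\lfloor g(x)\rfloor)$.

A *sub-strip* is a nonempty interval $I$ of columns with the same center as the strip. These include the nested scales used in [20]. The response of an image $w$ along $h$ is

$$R^I_w(h)=\frac1{\sqrt{2\omega|I|}}\sum_{x\in I}Mw(x,\lfloor h(x)\rfloor).\tag{2}$$

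We omit $I$ when it is the whole strip.

The response depends on $h$ only through the signs of $h(x)-y$ for integers $1\le x\le L$ and $0\le y\le n$. These are affine functions of $r+1$ coefficients. Hence $\mathcal P$ yields only $n^{O(1)}$ distinct *digital curves*.

**Definition 1** An image $v$ on the strip is an $(\eta,\delta)$-*quiet texture* if $\|v\|_\infty\le n^{-\eta}$ and
$$|R^I_v(h)|\le\delta\sqrt{\ln n}\quad\text{for all }h\in\mathcal P\text{ and all sub-strips }I.$$

The detection threshold in [20] has order $\sqrt{\ln n}$. A test that thresholds the responses (2) tolerates every quiet texture once its threshold is raised by $\delta\sqrt{\ln n}$.

**Definition 2** Let $\mu=G\sqrt{(\ln n)/L}$. The problem $\mathrm{Detect}(G,\eta,\delta)$ is to distinguish, from the pixels of the strip, between

$$U=v+\xi\qquad\text{and}\qquad U=\mu E_g+v+\xi.\tag{3}$$

Here $\xi$ has independent $N(0,1)$ entries, $v$ is an unknown deterministic $(\eta,\delta)$-quiet texture, and $g$ is an unknown regular function. An algorithm solves the problem if, for all large $n$ and all such $v$ and $g$, it is correct with probability at least $2/3$.

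**The hardness assumption** Algorithms run on a randomized word RAM, and pixel values are given to $O(\log n)$ bits. We use SETH [14] in its randomized form: for every $\epsilon>0$ there is a $q$ such that no bounded-error algorithm decides satisfiability of $q$-CNF formulas with $\ell$ variables in time $O(2^{(1-\epsilon)\ell})$. Calabro et al. [6] proved that this implies the same statement for formulas promised to have at most one satisfying assignment. We call such formulas *unambiguous*.

## 3 The Cost of Strip-Based Detection

Our main result is the following.

**Theorem 1** *Assume randomized SETH. For every $\epsilon>0$ there is an $\eta>0$ such that, for all $G,\delta>0$, no algorithm solves $\mathrm{Detect}(G,\eta,\delta)$ in time $O(n^{\gamma(\kappa)-\epsilon})$.*

The theorem is of interest when $G$ is large and $\delta$ is small. The problem is then statistically easy, and the exponent is attained.

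**Theorem 2** *If $G>4(\delta+\sqrt{2\gamma+2})$, then for every $\eta>0$ the problem $\mathrm{Detect}(G,\eta,\delta)$ can be solved with $O(n^{\gamma(\kappa)}\log n)$ arithmetic operations.*

For $\kappa\le2/3$ this is the running time conjectured in [20]. We include it to show tightness. It is a direct application of the nonuniform FFT [8, 18], in the spirit of fast generalized Radon transforms [13].

So, for large $G$, the problem is solvable in time $o(n^2)$ when $\kappa<2/3$. Under randomized SETH it is not when $\kappa>2/3$, a range that requires $r\ge3$. The SNR at the boundary is $n^{-1/3+o(1)}$.

Theorem 1 also has a consequence that makes no reference to textures.

**Corollary 1** *Let $\mathcal S\subset\mathcal P$ contain, for each regular $g$, a curve within $\omega-1$ pixels of $g$ on the strip. Under randomized SETH, for every $\epsilon>0$, no algorithm with running time $O(n^{\gamma(\kappa)-\epsilon})$ approximates $\max_{h\in\mathcal S}|R_U(h)|$ within a constant factor on every input strip $U$.*

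## 4 Polynomials Through Lists of Points

The first part of the reduction is algebraic. Consider nodes $x_{j,s}\in\mathbb R$ and a *system* of lists $Y_{j,s}\subset\mathbb Z$, for $1\le j\le J$ and $1\le s\le S$. Given a tolerance $c<1/2$, a polynomial $p$ *hits* $y\in Y_{j,s}$ if $|p(x_{j,s})-y|\le c$. It hits at most one element of each list.

**Theorem 3** *Fix integers $q\ge1$ and $J>r\ge d\ge1$, and rationals $\epsilon\in(0,1)$ and $a_0\ge\dots\ge a_d>0$. There are constants $S$ and $c$, and distinct rational nodes with $|x_{j,s}-j|<1/8$, such that the following holds for large $n$.*

*Let $\varphi$ be an unambiguous $q$-CNF formula with at most $(1-\epsilon)(a_0+\dots+a_d)\log_2n$ variables. In time $n^{a_0}(\log n)^{O(1)}$ one can compute $(\log n)^{O(1)}$ systems of lists in $[-n^{a_0},n^{a_0}]$ with these properties.*

*(a) If $\varphi$ is satisfiable, there is a polynomial $p^*(x)=\sum_{k\le d}p_kx^k$ with $|p_k|\le n^{a_k}$ such that, in one of the systems, $p^*(x_{j,s})\in Y_{j,s}$ for all $j,s$.*

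*(b) Suppose that, in any one of the systems, a real polynomial of degree at most $r$ hits more than $rS$ of the $JS$ lists. Then $\varphi$ is satisfiable, and every element hit is the value of $p^*$ at the corresponding node.*

The fraction $r/J$ in (b) can be made arbitrarily small. At the same time, the formula has almost as many variables as there are bits in the coefficients of $p^*$. This is what makes the final exponent tight.

The idea is to read each coefficient in a large base $B$. Blocks of digits then become bivariate polynomials $P_t(u,x)$, with $u=1/B$. If a node equals $X(1/B)$ for a polynomial $X$, the single number $p^*(X(1/B))$ reveals every restriction $P_t(u,X(u))$. These restrictions suffice to test a short certificate that no clause is violated.

**Corollary 2** *Assume randomized SETH, and fix $r\ge1$ and $\epsilon>0$. Given at most $N$ points of $\{-N,\dots,N\}^2$, the largest number of them on the graph of a polynomial of degree at most $r$ cannot be approximated within any constant factor in time $O(N^{r+1-\epsilon})$.*

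## 5 From Lists to Faint Edges

If the lists were drawn as isolated pixels, their intensities would have to exceed $\sqrt L$ to affect the responses. We therefore spread each point along an arc. Fix a rational $\eta$ with

$$0<\eta<\min\{\gamma_d/6,\ (1-\kappa)/4,\ \kappa/8\},\tag{4}$$

and set $T=Ln^{3\eta}$ and $\alpha=n^{-4\eta}$. The arcs will have curvature about $1/T$, and the hidden edge will have slope about $\alpha$. We shall use the relations

$$L=o(T),\quad T=o(n),\quad \sqrt T=o(L),\quad T\alpha=o(L),\quad \alpha\sqrt T\to\infty.\tag{5}$$

### 5.1 Arcs and Envelopes

For $h\in\mathcal P$ and $z\in[0,L]$, define the envelope
$$\tilde h(z)=\min_{|x|\le n}\phi_z(x),\qquad \phi_z(x)=h(x)+\frac{(x-z)^2}{2T}.$$
The curve $h$ is tangent to the parabola $y=y_0-(x-z)^2/2T$ exactly when $\tilde h$ passes through $(z,y_0)$. The next lemma shows that $\tilde h$ is again essentially a polynomial, so Theorem 3 applies to it.

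**Lemma 1** *The following hold uniformly in $h\in\mathcal P$ and $z\in[0,L]$. On $[-n,n]$ we have $\phi_z''=(1+o(1))/T$. The minimizer $x_h(z)$ of $\phi_z$ is unique and equals $z-T\tilde h'(z)$. Moreover, $\tilde h^{(k)}=O(n^{1-k})$ for $1\le k\le r+1$. In particular, $\tilde h$ is within $o(1)$ of a polynomial of degree at most $r$ on $[0,L]$.*

Let $J>r$ be even. The *central band* consists of the columns within $L/(4J)$ of the center of the strip. Given a continuous, compactly supported profile $f$, the *arc* at $(z,y_0)$ is the image

$$w_{z,y_0}(x,y)=\frac L{\sqrt T}\,f\Big(y-y_0+\frac{(x-z)^2}{2T}\Big)\tag{6}$$

outside the central band, and zero inside it. All our arcs have $z\in[0,L]$ and $y_0=n/2+o(n)$, so they stay away from the top and bottom rows.

It is convenient to use the normalization
$$\bar R^I_w(h)=\frac1L\sum_{x\in I}Mw(x,\lfloor h(x)\rfloor).$$
We call $\rho=\tilde h(z)-y_0$ the *gap* between $h$ and the arc.

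**Lemma 2** *There is a constant $C_0$, depending only on $f,\omega,\beta,r$, such that for large $n$, all $h\in\mathcal P$ and all sub-strips $I$,*
$$|\bar R^I_{w_{z,y_0}}(h)|\le C_0(1+|\rho|)^{-1/2}.$$
*The left side vanishes if $|\rho|>C_0T$.*

### 5.2 Imitating a Step Edge

For a curve of slope about $\alpha$ and bounded gap $\rho$, the normalized response of an arc will converge to
$$\mathcal Af(\rho)=\int_{\mathbb R}\int_0^1 Mf\Big(\rho+\frac{\tau^2}2-\vartheta\Big)\,d\vartheta\,d\tau.$$
The variable $\vartheta$ accounts for rounding to pixels. We choose $f$ so that this matches the response $\Lambda$ of a step.

**Lemma 3** *For every $\theta'>0$ there is a continuous, compactly supported, piecewise linear $f$ with rational vertices such that $\|\mathcal Af-\Lambda\|_\infty\le\theta'$.*

Apply Theorem 3 with $\epsilon=\eta$ and $a_k=\gamma_k-6\eta$. Place the nodes in the strip at
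$$z_{j,s}=Lt_{j,s},\qquad t_{j,s}=\frac{x_{j,s}-1/2}{J}.$$
Then $t_{j,s}$ lies in $((j-1)/J,\,j/J)$, at distance more than $3/(8J)$ from $1/2$. When $\varphi$ is satisfiable, put
$$\bar p(z)=\frac n2+\alpha z+n^\eta p^*\Big(\frac{Jz}L+\frac12\Big),\qquad w^*=\frac1{JS}\sum_{j,s}w_{z_{j,s},\,\bar p(z_{j,s})}.$$

**Lemma 4** *There is a regular $g\in\mathcal P$ with $g'=(1+o(1))\alpha$ on $[-n,n]$ and $\tilde g=\bar p+o(1)$ on $[0,L]$.*

The $JS$ arcs of $w^*$ are thus almost tangent to $g$. Together they give every candidate nearly the same response as the step edge along $g$.

**Lemma 5** *Let $f$ be as in Lemma 3 and $g$ as in Lemma 4. Uniformly in $h\in\mathcal P$ and sub-strips $I$,*
$$|\bar R^I_{w^*}(h)-\bar R^I_{E_g}(h)|\le\theta'\frac{|I|}L+\frac{C_1}J+o(1),$$
*where $C_1$ depends only on $f,\omega,\beta,r$.*

### 5.3 The Random Strip

The reduction does not know $p^*$, so it draws an arc for every list element. To each system it associates the image

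$$w=\frac1{JS}\sum_{j,s}\ \sum_{y\in Y_{j,s}}\varepsilon_{j,s,y}\;w_{z_{j,s},\ n/2+\alpha z_{j,s}+n^\eta y},\tag{7}$$

where the $\varepsilon_{j,s,y}$ are independent uniform signs. Arcs far from tangent to a candidate then nearly cancel. Since $JS$ is a constant, all the arcs of $w^*$ receive a plus sign with constant probability.

Call an image $e$ *$\theta$-small* if $|R_e^I(h)|\le\theta\sqrt L$ for all $h\in\mathcal P$ and all sub-strips $I$.

**Theorem 4** *Fix $q$, $\theta>0$ and $\eta$ as in (4). Let $n$ be large, and let $\varphi$ be an unambiguous $q$-CNF formula with at most $(1-\eta)(\gamma-6(r+1)\eta)\log_2n$ variables. In time $nL(\log n)^{O(1)}$ one can sample $(\log n)^{O(1)}$ images $w$, each with $\|w\|_\infty=O(L/\sqrt T)$, such that the following hold.*

*(a) If $\varphi$ is unsatisfiable, then with probability $1-O(1/n)$ all of them are $\theta$-small.*

*(b) If $\varphi$ is satisfiable, then with probability bounded below by a positive constant, $w-E_g$ is $\theta$-small for one of them and some regular $g$.*

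Multiplying these images by $\mu$ and adding Gaussian noise produces the two cases of (3), and Theorem 1 follows.

## 6 Discussion and Future Work

Under randomized SETH, the size of the polynomial search space of [20] determines the exponent of detection in a strip with a quiet texture. In particular, no method of pruning or sharing computation gives a polynomial saving over this size while keeping the guarantees of the scan.

The result has three limitations. First, it needs the texture. Pixel by pixel, our texture is much weaker than the noise but stronger than the edge, and it need not be quiet on short off-center intervals. Theorem 1 does not exclude a faster algorithm for $v=0$. It shows that such an algorithm would fail under perturbations that the scan ignores.

Second, the result concerns one strip. An edge spanning the image crosses $n^{1-\kappa}$ disjoint strips, and an algorithm could combine them. To cover this case, one would need to hide the same edge in a texture that is quiet on all of them.

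Third, the constants in Theorem 3 are very large. The theorems describe growth exponents and do not predict running times at practical image sizes.

## Appendix 1: Proof of Theorem 3

Symbols introduced in this appendix are local to it. For a polynomial, $\|\cdot\|$ is the sum of the absolute values of its coefficients.

**Constants** Choose an integer $\nu$, and then an integer $m$, so large that with $D=q(\nu+1)$ and $m'=m+2rD$,

$$\frac{\nu}{\nu+2qr+2}\cdot\frac m{m'}>1-\epsilon.\tag{8}$$

Then take a sufficiently large power of two $H$, and set
$$W=H^\nu,\qquad A=WH^{qr+1},\qquad B=WH^{2qr+2}.$$
In bounds expressed through $H$, $W$ or $A$, implied constants depend on neither $H$ nor $n$.

For a finite family $Q=(Q_t)_{t\ge1}$ in $\mathbb Z[u]$ with degrees less than $m'$, define the integer
$$\langle Q\rangle=\sum_tB^{tm'}Q_t(1/B).$$
Different coefficients multiply different powers of $B$. Considering the lowest power with a nonzero coefficient gives the following fact.

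(∗) If all coefficients have absolute value less than $B$ and $\langle Q\rangle=0$, then every $Q_t$ is zero.

**Encoding an assignment** Let $N_k=\lfloor a_k\ln n/(m'\ln B)\rfloor-1$. There are blocks $t=1,\dots,N_0$, and block $t$ has degree $d_t=\max\{k:t\le N_k\}$. It holds one *word* in $\{0,\dots,W-1\}$ at each point of the grid $\{1,\dots,m\}\times\{0,\dots,d_t\}$.

The words contain $m(\log_2W)\sum_kN_k$ bits. By (8), for large $n$ this is at least the number of variables. Add variables forced to be false by unit clauses, so that variables correspond exactly to bits.

We may assume that each variable occurs in a clause. Otherwise the unambiguous formula is unsatisfiable, and we output a system of empty lists. By repeating literals and deleting duplicate clauses, we may also assume that there are $O((\log n)^q)$ clauses, each with exactly $q$ literals.

Let $K=(m-1)!\,r!$, and suppose $\varphi$ is satisfiable. Let $P_t^*(u,x)$ be the polynomial with $\deg_u<m$ and $\deg_x\le d_t$ whose grid values are $K$ times the words of the satisfying assignment. By Lagrange's formula it has integer coefficients, and $\|P_t^*\|=O(W)$. Define
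$$p^*(x)=\sum_tB^{tm'}P^*_t(1/B,x).$$
Its coefficient of $x^k$ involves only blocks $t\le N_k$. So its absolute value is at most $B^{N_km'+1}\le n^{a_k}$.

**Checks and certificates** Introduce indeterminates $y_{t,i}$ for $t\le N_0$ and $i\le q$. Consider a clause whose $i$th literal lies in the word at grid point $\zeta_i$ of block $t_i$. Its *type* is $\zeta=(\zeta_1,\dots,\zeta_q)$, and its *penalty* is
$$\prod_{z}\ \sum_{i=1}^q(y_{t_i,i}-Kz_i)^2.$$
The product runs over all $z\in\{0,\dots,W-1\}^q$ such that, for some $i$, the word $z_i$ makes the $i$th literal true. The penalty is nonnegative and has degree at most $2W^q$.

The *checks* are the following polynomials, whose number is constant:

- $F_\zeta$, the sum of the penalties of the clauses of type $\zeta$, for each type $\zeta$;
- $F_k=\sum_{t:\,d_t=k}y_{t,1}^2$, for $0\le k\le d$.

For a family $P=(P_t)$ of bivariate polynomials, let $F[P]$ result from the substitution $y_{t,i}=P_t(u_i,x_i)$ in the check $F$.

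A *certificate* assigns to each check $F$ a polynomial $\Phi_F\in\mathbb Z[u_1,x_1,\dots,u_q,x_q]$ such that:

1. its total degree is at most $\Delta=2W^q(m+r)$, and its coefficients are at most $(\log_2n)^{q+1}$ in absolute value;
2. $\Phi_{F_\zeta}(\zeta)=0$ for each type $\zeta$;
3. $\Phi_{F_k}$ has degree at most $2m-2$ in $u_1$ and at most $2k$ in $x_1$.

There are $(\log n)^{O(1)}$ certificates. If $\varphi$ is satisfiable and $n$ is large, then $\Phi_F=F[P^*]$ is one of them.

**Lemma 6** *If real polynomials $P_t$ and a certificate satisfy $F[P]=\Phi_F$ for every check $F$, then $\varphi$ is satisfiable and $P=P^*$.*

*Proof* Leading terms cannot cancel in a sum of squares of real polynomials. So condition 3 gives $\deg_uP_t<m$ and $\deg_xP_t\le d_t$.

By condition 2 and nonnegativity, the penalty of each clause vanishes at the corresponding grid values of $P$. Every word position occurs in some clause. Hence all grid values are $K$ times words, and these words satisfy every clause. The satisfying assignment is unique, and the grid values determine $P_t$. □

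**The nodes** Let $\mathcal Z$ be the set of polynomials of degree at most $q\nu$ with coefficients in $\{0,\dots,H-1\}$. Then $|\mathcal Z|=HW^q$. Set $S=|\mathcal Z|^q$, and identify the index $s$ with a tuple $(Z_1,\dots,Z_q)\in\mathcal Z^q$. Define
$$X_{j,s}(u)=j+u\sum_{i=1}^qZ_i(u)\prod_{\substack{1\le l\le q\\ l\ne i}}(u-H-l),\qquad x_{j,s}=X_{j,s}(1/B).$$
We have $\deg X_{j,s}\le D$ and $\|X_{j,s}\|=O(H^q)$, so $|x_{j,s}-j|<1/8$.

The number $X_{j,s}(H+i)-j$ is a fixed nonzero multiple of $Z_i(H+i)$. By uniqueness of expansions in base $H+i$, it is an injective function of $Z_i$. Thus the polynomials $X_{j,s}$ are distinct, and by (∗) so are the nodes.

**Lemma 7** *Let $\Psi(u_1,x_1,\dots,u_q,x_q)$ be a nonzero real polynomial of total degree at most $\Delta$ in $x_1,\dots,x_q$. For each $j$, the identity*
$$\Psi\big(u_1,X_{j,s}(u_1),\dots,u_q,X_{j,s}(u_q)\big)\equiv0$$
*holds for at most $rS/J$ values of $s$.*

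*Proof* Divide $\Psi$ by the highest power of $u_1-H-1$ that divides it. This preserves every such identity. Then set $u_1=H+1$, which leaves a nonzero polynomial. Repeat with $u_i=H+i$ for $i=2,\dots,q$.

We obtain a nonzero polynomial in $x_1,\dots,x_q$ of degree at most $\Delta$. It vanishes at $(X_{j,s}(H+i))_{i\le q}$ whenever the identity holds for $s$. As $s$ varies, these points run once through a product of $q$ sets of size $|\mathcal Z|$. By the Schwartz–Zippel lemma [19], the fraction of zeros is at most $\Delta/|\mathcal Z|=2(m+r)/H$. This is at most $r/J$ for large $H$. □

**The lists** Each certificate gives one system. Consider all families $V=(V_t)_{t\le N_0}$ in $\mathbb Z[u]$ with $\deg V_t<m+rD$ and $\|V_t\|\le A$. Put $\langle V\rangle$ in $Y_{j,s}$ if every check $F$ satisfies

$$F\big((V_t(u_i))_{t,i}\big)\equiv\Phi_F\big(u_1,X_{j,s}(u_1),\dots,u_q,X_{j,s}(u_q)\big).\tag{9}$$

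We have $|\langle V\rangle|\le2AB^{N_0m'}\le n^{a_0}$, and $V\mapsto\langle V\rangle$ is injective by (∗). So there are $O(n^{a_0})$ families. Each is tested in polylogarithmic time, which gives the stated running time.

**Proof of (a)** Take the certificate $\Phi_F=F[P^*]$ and the family $V_t(u)=P_t^*(u,X_{j,s}(u))$. Its degrees are less than $m+rD$, and its norms are $O(WH^{qr})\le A$. It satisfies (9), and $\langle V\rangle=p^*(x_{j,s})$.

**Proof of (b)** Let $c=\big(2\,J!\,(1+(r+1)J^r)\big)^{-1}$. Suppose $p$ hits more than $rS$ lists. For each such list, write $\langle V^{j,s}\rangle$ for the element hit.

For some $s_0$ there are hits at $r+1$ distinct indices $j_0,\dots,j_r$. Define
$$P_t(u,x)=\sum_{i=0}^rV_t^{j_i,s_0}(u)\prod_{l\ne i}\frac{x-X_{j_l,s_0}(u)}{j_i-j_l},\qquad \hat p(x)=\sum_tB^{tm'}P_t(1/B,x).$$
The polynomials $J!\,P_t$ have integer coefficients. Since $X_{j_i,s_0}-X_{j_l,s_0}=j_i-j_l$, the polynomial $\hat p$ interpolates the $r+1$ chosen elements. Lagrange's formula then gives $|p-\hat p|\le c(r+1)J^r$ at every node.

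Now take any hit $(j,s)$, and let
$$Q_t(u)=J!\,\big(P_t(u,X_{j,s}(u))-V_t^{j,s}(u)\big).$$
This integer polynomial has degree less than $m'$ and norm $O(AH^{qr})<B$. Also
$$|\langle Q\rangle|=J!\,\big|\hat p(x_{j,s})-\langle V^{j,s}\rangle\big|\le\tfrac12.$$
So the integer $\langle Q\rangle$ is zero, and (∗) gives

$$V_t^{j,s}(u)=P_t(u,X_{j,s}(u))\quad\text{at every hit.}\tag{10}$$

For some $j$ there are hits at more than $rS/J$ values of $s$. For each check $F$, the polynomial $\Psi=F[P]-\Phi_F$ has degree at most $\Delta$ in $x_1,\dots,x_q$. By (9) and (10), it satisfies the identity of Lemma 7 for all those $s$. Hence $\Psi=0$.

Lemma 6 now shows that $\varphi$ is satisfiable and $P=P^*$. Finally, (10) gives $\langle V^{j,s}\rangle=p^*(x_{j,s})$ at every hit. □

## Appendix 2: Remaining Proofs

*Proof of Lemma 1* On $[-n,n]$ we have $h'=O(1)$ and $h''=O(1/n)=o(1/T)$. So $\phi_z''=(1+o(1))/T$, and the minimizer is the unique solution of $z=x+Th'(x)$. Differentiating the minimum gives
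$$\tilde h'(z)=\frac{z-x_h(z)}T=h'(x_h(z)).$$

Put $X=x/n$ and $Z=z/n$. Then $Z=X+(T/n)h'(nX)$, where $h'(nX)$ is a polynomial in $X$ with bounded coefficients. Since $T/n\to0$, the inverse function $X(Z)$ has bounded derivatives of each fixed order. So does $\tilde h'(nZ)=h'(nX(Z))$. This gives $\tilde h^{(k)}=O(n^{1-k})$. The Taylor remainder of order $r+1$ on $[0,L]$ is $O(L^{r+1}/n^r)=o(1)$. □

*Proof of Lemma 2* Let $\psi=\phi_z-\tilde h(z)\ge0$. Each column contributes $O(T^{-1/2})$ to $\bar R^I$. It contributes zero unless $|\psi(x)+\rho|\le C$, where $C$ depends only on $f$ and $\omega$. On the strip $|x-x_h(z)|=O(T)$, so $\psi=O(T)$. A nonzero response therefore requires $|\rho|=O(T)$.

Since $\psi''\ge1/(2T)$, we have $|\psi'|\ge\sqrt{\psi/T}$ on each side of the minimizer. So the contributing columns lie in two intervals, each of length at most
$$\sqrt T\int_{-\rho-C}^{-\rho+C}t_+^{-1/2}\,dt=O\Big(\sqrt{T/(1+|\rho|)}\Big).$$
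As $|\rho|=O(T)$, a bound of the same order holds for the number of integers in these intervals. □

*Proof of Lemma 3* We have
$$\int_0^1Mf(y-\vartheta)\,d\vartheta=\int_0^\omega\big(f(y+z)-f(y-z)\big)\,dz.\tag{11}$$
For the step $1_{(0,\infty)}$, and also for this step minus a constant, the right side equals $\Lambda(y)$.

Substituting $t=\tau^2/2$ gives $\mathcal Af(\rho)=\int f(\rho+t)k(t)\,dt$, where
$$k(t)=\sqrt2\int_0^\omega\big((t-z)_+^{-1/2}-(t+z)_+^{-1/2}\big)\,dz.$$
This kernel is bounded, vanishes for $t\le-\omega$, and is $O(t^{-3/2})$ as $t\to\infty$. Hence $k\in L^1\cap L^\infty$.

Let $f_0(y)=-(\pi\sqrt2)^{-1}(-y)_+^{-1/2}$. For $\rho\ne0$, the beta integral gives
$$\int_{\mathbb R} f_0(\rho+\tau^2/2)\,d\tau=-1_{\rho<0}.$$
By (11) and Fubini's theorem, $\mathcal Af_0=\Lambda$.

Removing a distant tail of $f_0$ is a small change in $L^\infty$. The remainder is integrable, so it can be approximated in $L^1$ by a function of the required form. Since $k\in L^1\cap L^\infty$, both changes have a uniformly small effect on $\mathcal Af_0$. □

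*Proof of Lemma 4* The coefficient of $z^k$ in $\bar p(z)-n/2-\alpha z$ is
$$O(n^{\eta+a_k}/L^k)=O(n^{1-k-5\eta}).$$
For $|x|\le n$, define
$$g_0(x)=\max_{|z|\le2n}\Big(\bar p(z)-\frac{(x-z)^2}{2T}\Big).$$
The expression is strictly concave in $z$. Its maximizer $z(x)$ solves $x=z-T\bar p'(z)$, and $g_0'(x)=\bar p'(z(x))$. The rescaling used for Lemma 1 gives
$$g_0=\frac n2+o(n),\qquad g_0'=\alpha+O(n^{-5\eta}),\qquad g_0^{(k)}=O(n^{1-k-5\eta})\quad(2\le k\le r+1).$$

For $z\in[0,L]$ we have $g_0(x)+(x-z)^2/2T\ge\bar p(z)$, with equality at $x=z-T\bar p'(z)$. Thus the envelope of $g_0$ is $\bar p$.

Let $g$ be the degree $r$ Taylor polynomial of $g_0$ at 0. It obeys the same estimates on $[-n,n]$, so it is regular and lies in $\mathcal P$. The minimizers defining $\tilde g(z)$ and $\tilde g_0(z)$ are both $z+O(T\alpha)$, and hence lie in $[-L,2L]$. On that interval $g-g_0=o(1)$. Therefore $\tilde g=\bar p+o(1)$. □

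*Proof of Lemma 5* It suffices to show that every sequence of formulas, curves $h$ and sub-strips $I$, with $n\to\infty$, has a subsequence along which the bound holds.

Let $\rho_{j,s}=\tilde h(z_{j,s})-\bar p(z_{j,s})$. We may assume that each $\rho_{j,s}$, and also $\max_{[0,L]}|h-g|$, has a finite or infinite limit. We may also assume that $I/L$ converges to a closed interval $I_\infty\subset[0,1]$.

Evaluating each of the two minima at the other's minimizer gives

$$(h-g)(x_h(z))\le\tilde h(z)-\tilde g(z)\le(h-g)(x_g(z)).\tag{12}$$

By Lemma 4 and (5), $x_g(z)=z+o(L)$.

*Case 1: $\max_{[0,L]}|h-g|\to\infty$.* Divide $(h-g)(Lt)$ by this maximum. Along a subsequence, the quotient converges to a nonzero polynomial. So $|h-g|\le\omega+1$ on only $o(L)$ columns, and $\bar R^I_{E_g}(h)\to0$.

We claim that, for each $s$, at most $r$ of the gaps $\rho_{j,s}$ have finite limits. Suppose that $r+1$ of them do. By the mean value theorem, $\tilde h'=\bar p'+O(1/L)=O(\alpha)$ at some point of $[0,L]$. Since $\tilde h''=O(1/n)$, we get $\tilde h'=O(\alpha+L/n)$ throughout $[0,L]$. Lemma 1 and (5) then give $x_h(z)=z+o(L)$.

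By (12) and the intermediate value theorem, $h-g$ is bounded at a point within $o(L)$ of each of the $r+1$ nodes. These nodes are at least $L/J$ apart. By interpolation, $h-g$ is bounded on $[0,L]$, a contradiction.

The claim and Lemma 2 give $|\bar R^I_{w^*}(h)|\le C_0r/J+o(1)$, which settles this case.

*Case 2: $\max_{[0,L]}|h-g|$ is bounded.* Pass to a subsequence along which $(h-g)(Lt)$ converges coefficientwise to a polynomial $\psi(t)$. On $[-L,2L]$ we have
$$h'=g'+O(1/L)=(1+o(1))\alpha.$$
Hence $x_h(z)=z+o(L)$, and (12) gives $\rho_{j,s}\to\psi(t_{j,s})$.

The columns split into runs on which $\lfloor h\rfloor$ is constant. A complete run has $(1+o(1))/\alpha$ columns, along which $\{h\}$ crosses $[0,1)$ in steps of size $(1+o(1))\alpha$. Consider any window in the strip whose length times $\alpha$ tends to infinity. It follows that the relative position of a column $x$ in the window and the value $\{h(x)\}$ become jointly equidistributed on $[0,1]^2$.

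First take the whole strip as the window. We have
$$ME_g(x,\lfloor h(x)\rfloor)=(M1_{(0,\infty)})\big(h(x)-g(x)-\{h(x)\}\big).$$
The function $M1_{(0,\infty)}$ is bounded and has finitely many jumps. So equidistribution and (11) give

$$\bar R^I_{E_g}(h)\to\int_{I_\infty}\Lambda(\psi(t))\,dt.\tag{13}$$

Next consider the arc of $w^*$ at node $(j,s)$. Its contributing columns have the form $x=x_h(z_{j,s})+\tau\sqrt T$ with $\tau$ bounded. They lie within $o(L)$ of $z_{j,s}$, so they are inside the strip and outside the central band. By Lemma 1, the argument of $Mf$ in such a column is
$$\rho_{j,s}+\tau^2/2-\{h(x)\}+o(1).$$
Since $\alpha\sqrt T\to\infty$, equidistribution applies to this window. The normalized response of the arc tends to $\mathcal Af(\psi(t_{j,s}))$ if $t_{j,s}$ is interior to $I_\infty$. It tends to zero if $t_{j,s}\notin I_\infty$.

Fix $s$, and compare the average of these responses over $j$ with (13), using the cells $[(j-1)/J,\,j/J]$. The function $\Lambda\circ\psi$ has total variation at most $2\omega r$. So the cells contained in the interior of $I_\infty$ cause a total error of at most $\theta'|I_\infty|+2\omega r/J$. Cells disjoint from $I_\infty$ cause no error in the limit. At most four cells remain, and they cause an error of at most $4(C_0+\omega)/J$. Averaging over $s$ completes the proof. □

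*Proof of Theorem 4* Choose $f$ by Lemma 3 with $\theta'=\theta/3$. The even integer $J$ is chosen at the end. For each system of Theorem 3, output the image (7).

The arcs at one node are vertically separated by at least $n^\eta$. So for large $n$, each pixel meets at most one arc per node. This gives $\|w\|_\infty\le\|f\|_\infty L/\sqrt T$. It also lets us compute each pixel with $JS$ list lookups, which gives the running time.

Call an arc *near* $h$ if its gap has absolute value at most $cn^\eta/2$, and *far* otherwise. By Lemma 2 and the separation of the arcs, the squares of the normalized responses of the far arcs sum to $O(n^{-\eta}\ln n)$. By Hoeffding's inequality, their signed sum exceeds $n^{-\eta/4}$ in absolute value with probability at most
$$2\exp\big(-\Omega(n^{\eta/2}/\ln n)\big).$$
As a function of the signs, this sum is determined by the system, the sub-strip, the digital curve, and the set of at most $JS$ near arcs. There are $n^{O(1)}$ possibilities. So with probability $1-O(1/n)$, the far arcs contribute $o(1)$ simultaneously for all systems, all $h$ and all $I$.

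By Lemma 1, there is a polynomial $p$ of degree at most $r$ with
$$\tilde h(z)=\frac n2+\alpha z+n^\eta p\Big(\frac{Jz}L+\frac12\Big)+o(1)\quad\text{on }[0,L].$$
For large $n$, each near arc corresponds to a list element hit by $p$.

If $\varphi$ is unsatisfiable, Theorem 3(b) allows at most $rS$ near arcs. Hence
$$|\bar R^I_w(h)|\le C_0r/J+o(1).$$

If $\varphi$ is satisfiable, take the system of Theorem 3(a). Condition on the event that all arcs of $w^*$ receive a plus sign, which has probability $2^{-JS}$. Then $w-w^*$ consists of the remaining arcs, whose signs are still independent and uniform. At most $rS$ of them are near any $h$, since otherwise Theorem 3(b) would identify them as arcs of $w^*$. So, with conditional probability $1-O(1/n)$, the same bound holds for $w-w^*$.

Let $e=w$ in the first case and $e=w-E_g$ in the second. Using Lemma 5, for large $n$ we obtain
$$|\bar R_e^I(h)|\le\theta'\lambda+C_2/J,\qquad\lambda=|I|/L,$$
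where $C_2$ does not depend on $J$.

If $I$ is not contained in the central band, then $\lambda\ge1/(3J)$. If it is contained in the band, then $\lambda\le1/J$ and $w$ vanishes on $I$, so $|\bar R^I_e(h)|\le\omega\lambda$. Since $R^I_e=\sqrt{L/(2\omega\lambda)}\,\bar R^I_e$, in both cases
$$|R_e^I(h)|\le\sqrt L\,\max\big\{\omega/\sqrt J,\ \theta'+C_2\sqrt{3/J}\big\}.$$
Choose $J$ so that the maximum is at most $2\theta/3$. Computing the pixels to accuracy $n^{-2}$ changes each response by $o(1)$, so $e$ is $\theta$-small. □

*Proof of Theorem 1* We may assume that $\epsilon$ is rational and less than $\gamma-1-\kappa$. Choose $\eta$ satisfying (4) and
$$(1-\eta)\big(\gamma-6(r+1)\eta\big)\ge\gamma-\epsilon/2.$$
Suppose that, for some $G$ and $\delta$, a detector solves $\mathrm{Detect}(G,\eta,\delta)$ in time $O(n^{\gamma-\epsilon})$. We enforce this time limit on all inputs.

Let $q$ be arbitrary, and let $\varphi$ be an unambiguous $q$-CNF formula with $\ell$ variables. Put $n=\lceil2^{\ell/(\gamma-\epsilon/2)}\rceil$ and $\theta=\delta/G$. We decide $\varphi$ as follows.

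1. Run the sampler of Theorem 4 independently $\ell$ times. This gives $\ell^{O(1)}$ images $w$.
2. For each $w$, run the detector $\ell$ times on $\mu w+\xi$, with fresh noise each time.
3. Answer "satisfiable" if, for some $w$, a majority of the runs report an edge.

The rounded Gaussian pixels can be sampled in polylogarithmic time each, with negligible error in total variation.

Suppose that $e=w$ or $e=w-E_g$ is $\theta$-small. Then $v=\mu e$ has responses at most $\mu\theta\sqrt L=\delta\sqrt{\ln n}$. For large $n$ it also satisfies
$$\|v\|_\infty=O\big(n^{-3\eta/2}\sqrt{\ln n}\big)+\mu\le n^{-\eta}.$$
So $v$ is a quiet texture.

If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every $w$ yields the first case of (3). If $\varphi$ is satisfiable, then with probability $1-o(1)$ some $w$ yields the second case. On each such image the majority is wrong with probability $e^{-\Omega(\ell)}$. Hence the procedure decides $\varphi$ with bounded error.

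Its running time is
$$\ell^{O(1)}\big(nL+n^{\gamma-\epsilon}\big)=2^{\frac{\gamma-\epsilon}{\gamma-\epsilon/2}\,\ell+o(\ell)}.$$
The ratio in the exponent is less than 1 and does not depend on $q$. By [6], this contradicts randomized SETH. □

*Proof of Theorem 2* Let $Q=8(r+1)$. Use the candidates
$$h(x)=\sum_{k=0}^r\frac{m_k}Q\Big(\frac xL\Big)^k,$$
where the $m_k$ are integers with $0\le m_0\le Qn$ and $|m_k|\le Qb_kL^kn^{1-k}$ for $k\ge1$. There are $O(n^\gamma)$ of them, and they lie in $\mathcal P$. For any regular $g$, rounding its Taylor coefficients toward zero gives a candidate within $1/8+o(1)$ of $g$ on the strip.

Let $\chi$ be a B-spline probability density of large fixed order $A$, supported in $[-1/4,1/4]$. Define the smoothed response
$$\hat R(h)=\int R_U(h+t)\chi(t)\,dt.$$
We bound its three components.

- The set $\mathcal P$ is closed under vertical shifts, so the texture contributes at most $\delta\sqrt{\ln n}$ in absolute value.
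- The noise contributes a centered Gaussian of variance at most 1. With probability $1-o(1)$, this is at most $\sqrt{(2\gamma+2)\ln n}$ in absolute value for every candidate.
- An edge contributes at least $\mu\sqrt L\,(\omega-1)/\sqrt{2\omega}\ge\frac G2\sqrt{\ln n}$ to the candidate that approximates it.

So it suffices to compute every $\hat R(h)$ to accuracy $o(1)$ and compare the maximum with $\frac G4\sqrt{\ln n}$.

With probability $1-o(1)$, all pixels are $O(\log n)$. For each column $x$, extend the function
$$y\mapsto\int MU(x,\lfloor y+t\rfloor)\chi(t)\,dt$$
from $[-n,2n)$ with period $3n$. This interval contains all values of the candidates on the strip. The $l$th Fourier coefficient is an entry of the normalized discrete Fourier transform of the zero-padded column $MU(x,\cdot)$, times an explicit factor of size $O((1+|l|/n)^{-A})$.

Fix $0<\epsilon'<\gamma-1-\kappa$. For large $A$, discarding the terms with $|l|>n^{1+\epsilon'}$ changes every $\hat R(h)$ by $o(1)$. What remains is a sum of $N'=O(n^{1+\kappa+\epsilon'})$ complex exponentials whose phases are linear in $(m_0,\dots,m_r)$.

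In fixed dimension, the nonuniform FFT [8, 18] evaluates such a sum at all $N$ integer points of a box in $O(N\log N+N'(\log n)^{O(1)})$ operations. The error is at most $n^{-C}$ times the sum of the absolute coefficients, for any fixed $C$. We apply it to $(m_0,\dots,m_d)$, once for each of the $O(1)$ values of $(m_{d+1},\dots,m_r)$. The total cost is $O(n^\gamma\log n)$. □

*Proof of Corollary 1* Take $\delta=1$. There are $n^{O(1)}$ digital curves. So with probability $1-o(1)$, all responses of $v+\xi$ are at most $C\sqrt{\ln n}$ in absolute value, where $C$ does not depend on $G$. An edge adds at least $G\sqrt{(\ln n)/(2\omega)}$ to the response of some $h\in\mathcal S$. For large $G$, a constant-factor approximation therefore distinguishes the two cases of (3), contrary to Theorem 1. □

*Proof of Corollary 2* Suppose an approximation within a factor $C$ is possible in the stated time. Apply Theorem 3 with $d=r$, all $a_k=1$, $J>C^2r$, and a small loss parameter $\epsilon'$.

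For each system, form the points $(x_{j,s},y)$ with $y\in Y_{j,s}$, and multiply the abscissas by their common denominator. This gives an instance with $N=O(n)$. If $\varphi$ is unsatisfiable, its optimum is at most $rS$ for every system. Otherwise the optimum is $JS$ for some system.

So unambiguous $q$-CNF formulas with $(1-\epsilon')(r+1)\log_2n$ variables can be decided in time $(n+n^{r+1-\epsilon})(\log n)^{O(1)}$, for every $q$. For small enough $\epsilon'$, this contradicts randomized SETH by [6]. □
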